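\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\MG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}

\title{Fast Sampling Preserves Stabilization by Damping\\ for Quasianalytic Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without exponential stability, damping injected through a sampler and a hold is in general only known to bring a port-Hamiltonian system near its equilibrium. It is shown that for real-analytic systems with compact energy sublevel sets there is no residual error: given a bound on the energy, sufficiently fast sampling preserves asymptotic stability. The statement holds in a Denjoy--Carleman class if and only if the class is quasianalytic, so it fails for $C^\infty$ systems. Exact convergence is also proved for symplectic discrete-time models, such as RATTLE, of analytic systems that are actuated at their joints and damped through position increments. Here the equilibria must be finite in number, and the model must have no other motion with zero output.
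\end{abstract}

\noindent\textbf{Key words.} port-Hamiltonian systems, sampled-data systems, damping injection, symplectic integration, quasianalytic functions

\section{Introduction}

Damping injection is the last step of most passivity-based designs. A port-Hamiltonian (PH) system with energy $H$, input $u$ and output $y$ satisfies $\dot H=u^\top y$. The feedback $u=-Ky$ therefore drains energy, and bounded solutions approach the motions along which $y$ vanishes identically~\cite{JQ,BIW}. The argument uses no linearization. It applies to underactuated mechanisms in which some modes reach the damper only through nonlinear coupling, so that convergence is not exponential.

Our subject is the same feedback implemented digitally, that is, $u(t)=-Ky(t_\alpha)$ between the sampling instants $t_\alpha$ and $t_{\alpha+1}$. Casta\~nos, Michalska, Gromov and Hayward~\cite{CMGH} studied this loop for constrained PH systems and for a symplectic sampled-data model derived from~\cite{Reich}. In both cases they found that the energy decreases provided that the period is small and the output is not. The proviso matters, because the output is small whenever the system is near its equilibrium. It leaves undecided whether the plant, or its model, ever comes to rest.

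The general theory of emulation has the same limitation. Dissipation inequalities survive fast sampling up to an additive offset, which gives semiglobal \emph{practical} stability~\cite{LNT}. Asymptotic stability has been obtained under further hypotheses: local exponential stability~\cite{Lin}, a Lyapunov function whose decay dominates the sampling terms~\cite{MMD}, or a finite $L^2$ gain from the sampling error to the term that drives its growth~\cite{NTC}. Alternatively, one can replace the sampled output by its average over the sampling interval~\cite{SSSF,MNT}. Passivity is then exact, but the damping law depends on the future of the solution.

For discrete-time models there is a second difficulty. Discrete-gradient models have an exact energy balance~\cite{CH}. Symplectic ones in general do not conserve $H$~\cite{GM} and satisfy the balance only approximately~\cite{KL}. The modified Hamiltonian that serves as a storage function in~\cite{CMGH} is a formal series, and its truncation error can exceed a weak dissipation near the equilibrium.

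\subsection*{Contribution}

For systems with compact energy sublevel sets, the following statements are proved on each such set.
\begin{enumerate}
\item A passive system of a quasianalytic class (for example, a real-analytic one) satisfies under sample and hold, for bounded inputs, a dissipation inequality with no offset (Theorem~\ref{thm:passive}). Sampled damping then obeys LaSalle's principle for all sufficiently fast sampling sequences (Corollary~\ref{cor:damp}). More generally, a quasianalytic loop with finite $L^2$ gain from the implementation error to the transmitted signal keeps its asymptotic stability under fast sampling, small delays and fast filters (Theorem~\ref{thm:loop}).
\item The regularity hypothesis is sharp. Every non-quasianalytic class contains a forced harmonic oscillator that is globally stabilized by continuous damping, and is not stabilized by sampled damping for any gain and any period in $(0,\pi/2)$ (Theorem~\ref{thm:counter}).
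\item An inequality with no offset, and convergence to equilibrium, also hold for a class of symplectic models that includes RATTLE (Theorem~\ref{thm:model}). This requires analytic data, ports such as joint torques, velocities obtained from position increments, finitely many equilibria, and observability of the model. The last condition cannot be replaced by observability of the plant.
\end{enumerate}
To our knowledge these results are new. Several ingredients are borrowed. The use of Noetherianity to bound all derivatives of an analytic family by finitely many goes back to Bautin; see~\cite{FY} and, for observed systems,~\cite{JG}. The scaling in Lemma~\ref{lem:form} is that of high-gain observers~\cite{GHO}. Corrections of weak Lyapunov functions by iterated Lie derivatives are treated in~\cite{MM}. The small-gain step in Theorem~\ref{thm:loop} is in the spirit of~\cite{NTC}, with the difference that the gain to the derivative of the signal is proved rather than assumed.

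\subsection*{Paper structure}

Section~\ref{sec:ph} fixes the systems, the regularity classes and a running example. Two lemmas on unforced systems are proved in \S\,\ref{sec:auto}. The sampled plant is studied in \S\,\ref{sec:plant}, and its symplectic models in \S\,\ref{sec:model}. Throughout, $C$ and $c$ denote positive constants that may change from line to line and do not depend on the sampling period.

\section{Port-Hamiltonian systems and their regularity}\label{sec:ph}

\subsection{Equations of motion}

As in~\cite{CMGH}, consider a mechanical system in Cartesian coordinates $r\in\RE^n$, with energy $H=\frac12p^\top M^{-1}p+V(r)$ and equations
\begin{equation}\label{eq:dae}
\begin{aligned}
\dot r&=M^{-1}p, & \dot p&=-\nabla V(r)-G(r)^\top\lambda+U(r)u,\\
0&=g(r), & y&=U(r)^\top M^{-1}p .
\end{aligned}
\end{equation}
Here $u,y\in\RE^m$ and $G$ is the Jacobian of $g$. The constraints may be absent.

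\begin{assumption}\label{ass:rank}
The constant matrix $M$ is positive definite, and $G$ has full row rank on $\MG=g^{-1}(0)$.
\end{assumption}

The state $x=(r,p)$ evolves on $\cM=\{g=0,\ GM^{-1}p=0\}$, which is identified with $T^*\MG$ by restricting $p$ to the tangent space. Elimination of $\lambda$ gives a system of the form
\begin{equation}\label{eq:sys}
\dot x=X(x)+B(x)u,\qquad y=y(x),\qquad \rd H\cdot(X+Bu)\le u^\top y ,
\end{equation}
with equality in the last relation. Until \S\,\ref{sec:model}, any passive system~\eqref{eq:sys} on a manifold $\cM$ is allowed.

\begin{assumption}\label{ass:proper}
The sets $\Omega_E=\{x\in\cM : H(x)\le E\}$ are compact.
\end{assumption}

Vector fields act on functions by differentiation, so $X^jy$ is the $j$th time derivative of the unforced output. We write $\cN$ for the set of states from which the unforced output vanishes for all $t\ge0$.

The ports of~\eqref{eq:dae} will be called \emph{closed} if the components of the one-form $U(r)^\top\rd r$ are closed on $\MG$. Then $y=\dot\xi$ for a function $\xi$ of the configuration. This function may be multivalued, but its increments along paths are well defined. Torques and forces applied at joints give closed ports, with $\xi$ the vector of actuated joint coordinates.

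\subsection{Denjoy--Carleman classes}

Let $1=\mu_0\le\mu_1\le\cdots$ be a logarithmically convex sequence with $\mu_{k+1}\le C^{k+1}\mu_k$. A smooth function $f$ belongs to the associated \emph{class} $\cC$ if on every compact set
\[
|\partial^\beta f|\le C^{|\beta|+1}\,|\beta|!\,\mu_{|\beta|}\quad\text{for all }\beta .
\]
The choice $\mu_k=1$ gives the analytic functions, and $\mu_k=(k!)^s$ with $s>0$ gives the Gevrey classes. Each class is closed under products, composition, differentiation and implicit functions~\cite{BM04}. The flow of a vector field of class $\cC$ is of class $\cC$ in time and initial state~\cite{Komatsu}. A system is of class $\cC$ if all its data are.

The class is \emph{quasianalytic} if its functions on a connected domain are determined by their Taylor series at one point. By the Denjoy--Carleman theorem~\cite[\S1.3]{Hor}, this happens exactly when
\begin{equation}\label{eq:DC}
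\sum_{k\ge1}\frac{\mu_{k-1}}{k\,\mu_k}=\infty .
\end{equation}

\subsection*{Example: A pendulum on a sprung support}

A support of mass $m_a$ moves vertically on a spring of stiffness $k_s$ and is driven by a force $u$. Its height above the rest position is $s$. A mass $m_b$ at $(r^x,r^y)$ hangs from it by a bar of length $l$. With $\bar g$ the acceleration of gravity,
\[
g=(r^x)^2+(r^y-s)^2-l^2,\qquad V=\tfrac12k_ss^2+m_b\bar g\,(r^y-s),\qquad y=\dot s .
\]
The system is analytic and satisfies both assumptions, and its port is closed with $\xi=s$. Setting $r^x=l\sin\theta$ and $r^y=s-l\cos\theta$, one obtains
\begin{equation}\label{eq:ex}
(m_a+m_b)\ddot s+k_ss-m_bl\,\frac{\rd^2}{\rd t^2}\cos\theta=u,\qquad l\ddot\theta+(\bar g+\ddot s)\sin\theta=0 .
\end{equation}
If $u=0$ and $s$ is constant, the bounded function $\cos\theta$ has a constant second derivative and is therefore constant. Hence $\cN$ consists of the hanging and upright equilibria, and continuous damping stabilizes the hanging one. In the linearization, however, the swing is undamped and decoupled from $s$ and $u$. No smooth feedback makes the convergence exponential.

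\section{Outputs of autonomous systems}\label{sec:auto}

A hold delays the damping force, and a delayed force supplies energy to signals that oscillate fast enough. The first lemma says that the output of a quasianalytic system cannot oscillate faster and faster as it becomes small.

\subsection{Finitely many derivatives bound the others}

Outside the analytic case we use the curve selection lemma of Rolin, Speissegger and Wilkie~\cite[\S5]{RSW}. Let $\cC$ be quasianalytic, and let a subset of Euclidean space be defined by a first-order formula in polynomials and in functions of class $\cC$ restricted to compact boxes. Then every point of its closure is $\gamma(0)$ for a curve $\gamma$ of class $\cC$ that lies in the set for small positive values of the parameter.

\begin{lemma}\label{lem:finite}
Let $X$ and $y$ be of a quasianalytic class, and let $\Omega\subset\cM$ be compact. There are an integer $N$ and constants $a_k$ such that, with $Y=(y,Xy,\dots,X^{N-1}y)$,
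\begin{equation}\label{eq:finite}
|X^ky|\le a_k|Y|\quad\text{on }\Omega,\quad k=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
The inequality persists when $N$ is increased, so it suffices to prove it near each point.

Suppose first that the data are analytic. The ring of germs at the point is Noetherian, so $X^Ny=\sum_{j<N}A_jX^jy$ on a neighborhood, for some $N$ and some analytic matrices $A_j$. Repeated application of $X$ gives such a relation for every $X^ky$ on the same neighborhood, and~\eqref{eq:finite} follows.

For a general quasianalytic class, let $F(t,\lambda)$ be of class $\cC$ near $[-2,2]\times\Lambda$, where $\Lambda$ is a compact box. We claim that for each $k\ge0$
\begin{equation}\label{eq:bern}
\max_{|t|\le2}|\partial_t^kF(t,\lambda)|\le C_k\max_{|t|\le1}|F(t,\lambda)|,\qquad\lambda\in\Lambda .
\end{equation}
Otherwise the set of pairs $(\lambda,\epsilon)\in\Lambda\times(0,1)$ with
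\[
\max_{|t|\le1}|F(t,\lambda)|<\epsilon\max_{|t|\le2}|\partial_t^kF(t,\lambda)|
\]
has a limit point with $\epsilon=0$. Select a curve $(\lambda(\sigma),\epsilon(\sigma))$ of class $\cC$ that enters the set from this point. The function $F(t,\lambda(\sigma))$ is of class $\cC$ and is not identically zero. By quasianalyticity there is a least $i$ for which its $i$th derivative in $\sigma$ at $\sigma=0$ is not identically zero in $t$. Thus $F(t,\lambda(\sigma))=\sigma^iF_1(t,\sigma)$ with $F_1$ smooth. The function $F_1(\cdot,0)$ is nonzero and of class $\cC$, so it does not vanish identically on $[-1,1]$. Dividing the last inequality by $\sigma^i$ and letting $\sigma\to0$ gives a contradiction.

Let $\phi_t$ be the flow of $X$. Apply~\eqref{eq:bern} to $F=y(\phi_{\rho t}(x))$, with $x$ in a small coordinate box and $0\le\rho\le\rho_0$, where $\rho_0\le1$ is small. Writing $A(\rho)=\max_{|t|\le\rho}|y(\phi_t(x))|$, we get, uniformly in $x$,
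\[
A(2\rho)\le C_0A(\rho),\qquad \rho_0^k\max_{|t|\le\rho_0}|X^ky(\phi_t(x))|\le C_kA(\rho_0).
\]
Choose $N$ with $2^N>C_0$. By Taylor's formula, for every $i\ge0$,
\[
C_0^{-i}A(\rho_0)\le A(2^{-i}\rho_0)\le N|Y(x)|+C_N2^{-iN}A(\rho_0).
\]
Fix $i$ with $C_N2^{-iN}\le C_0^{-i}/2$. Then $A(\rho_0)\le C|Y(x)|$, which gives~\eqref{eq:finite}.
\end{proof}

\subsection{A quadratic form in the derivatives}

\begin{lemma}\label{lem:form}
Given $N$, $m$ and $a$, there is a positive definite matrix $P$ with the following property. Let $Y_0,\dots,Y_N\in\RE^m$, put $Y=(Y_0,\dots,Y_{N-1})$ and $Y'=(Y_1,\dots,Y_N)$, and suppose that $|Y_N|\le a|Y|$. Then
\begin{equation}\label{eq:form}
2Y^\top PY'\le-4|Y|^2+C|Y_0|^2 .
\end{equation}
Moreover, for each $b$ there are $C_b$ and $\tau_b>0$ such that, if $0<\tau\le\tau_b$ and $|Y^+-Y-\tau Y'|\le b\tau(|u|+\tau|Y|)$, then
\begin{equation}\label{eq:formd}
(Y^+)^\top PY^+-Y^\top PY\le\tau\bigl(-3|Y|^2+C_b(|Y_0|^2+|u|^2)\bigr).
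\end{equation}
\end{lemma}

\begin{proof}
Let $A\zeta=(\zeta_1,\dots,\zeta_{N-1},0)$. This linear system is observable from $\zeta_0$, so output injection makes it Hurwitz. The corresponding Lyapunov equation and Young's inequality give $P_0>0$ with
\[
2\zeta^\top P_0A\zeta\le-|\zeta|^2+C|\zeta_0|^2 .
\]
Put $\omega=1+2a\|P_0\|$, $\zeta_j=\omega^{-j}Y_j$ and $\zeta'_j=\omega^{-j}Y_{j+1}$ for $j<N$. Then $|\zeta|\ge\omega^{1-N}|Y|$, and hence $|\zeta'-\omega A\zeta|=\omega^{1-N}|Y_N|\le a|\zeta|$. It follows that $2\zeta^\top P_0\zeta'\le-|\zeta|^2+C\omega|Y_0|^2$. So~\eqref{eq:form} holds for the matrix defined by $Y^\top PY=4\omega^{2N-2}\zeta^\top P_0\zeta$.

By~\eqref{eq:form}, the left side of~\eqref{eq:formd} is at most
\[
\tau\bigl(-4|Y|^2+C|Y_0|^2+C|Y||u|+C\tau(|Y|^2+|u|^2)\bigr).
\]
Young's inequality gives~\eqref{eq:formd} for small $\tau$.
\end{proof}

\section{Damping under sample and hold}\label{sec:plant}

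\subsection{A dissipation inequality with no offset}

Let $\phi_\tau(x,u)$ be the state of~\eqref{eq:sys} reached from $x$ when the input is held at $u$ for a time $\tau$.

\begin{theorem}\label{thm:passive}
Let~\eqref{eq:sys} be of a quasianalytic class and satisfy Assumption~\ref{ass:proper}. Given $E$ and $R$, there are $N$, $P>0$, $C$ and $\varepsilon_0>0$ such that the function
\[
S_\varepsilon=H+\varepsilon\,Y^\top PY,\qquad Y=(y,Xy,\dots,X^{N-1}y),
\]
satisfies
\begin{equation}\label{eq:main}
S_\varepsilon(\phi_\tau(x,u))-S_\varepsilon(x)\le\tau\Bigl(u^\top y(x)+C\varepsilon\bigl(|u|^2+|y(x)|^2\bigr)-\varepsilon|Y(x)|^2\Bigr)
\end{equation}
for $x\in\Omega_E$, $|u|\le R$ and $0<\tau\le\varepsilon\le\varepsilon_0$. The zeros of $Y$ in $\Omega_E$ are the points of $\cN\cap\Omega_E$.
\end{theorem}

\begin{proof}
Take $N$ from Lemma~\ref{lem:finite} on $\Omega_{E+1}$, and $P$ from Lemma~\ref{lem:form} with $a=a_N$. Put $Y'=XY$. Since $\dot H\le R|y|$, the solution stays in $\Omega_{E+1}$ up to time $\varepsilon_0$ if $\varepsilon_0$ is small. By~\eqref{eq:finite}, the time derivatives of both $Y$ and $Y'$ along it are bounded by $C(|Y|+|u|)$. Gronwall's lemma gives
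\begin{equation}\label{eq:gron}
|Y(t)-Y(0)|+|Y'(t)-Y'(0)|\le C\tau\bigl(|Y(0)|+|u|\bigr),\qquad 0\le t\le\tau .
\end{equation}
As $\dot Y=Y'+\cO(|u|)$, inequality~\eqref{eq:formd} applies to $Y^+=Y(\tau)$. Passivity and~\eqref{eq:gron} give
\begin{align*}
H(\phi_\tau(x,u))-H(x)&\le\tau u^\top y+C\tau^2|u|(|Y|+|u|)\\
&\le\tau\bigl(u^\top y+\varepsilon|Y|^2+C\varepsilon|u|^2\bigr),
\end{align*}
with $y$ and $Y$ evaluated at $x$. Adding $\varepsilon$ times~\eqref{eq:formd} proves~\eqref{eq:main}.

An unforced solution stays in $\Omega_E$ and satisfies $|\dot Y|\le C|Y|$. Hence $Y(x)=0$ implies $x\in\cN$. The converse is clear.
\end{proof}

\begin{remark}
For a period $h$ one may take $\varepsilon=h$, so the sampled system lacks only $\cO(h)(|u|^2+|y|^2)$ of being passive. This order is optimal. For $\dot y=u$, the inputs $u=\pm1$ produce the cycle $y=\mp h/2$, on which $uy=-h/2$ at every sample.
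\end{remark}

Now let $0=t_0<t_1<\cdots$ tend to infinity, and write $x_\alpha=x(t_\alpha)$ and $y_\alpha=y(x_\alpha)$. On $[t_\alpha,t_{\alpha+1})$, hold the input at a value $u_\alpha$ with
\begin{equation}\label{eq:sector}
u_\alpha^\top y_\alpha\le-k_1|y_\alpha|^2,\qquad|u_\alpha|\le k_2|y_\alpha| ,
\end{equation}
where $k_1,k_2>0$. This includes $u_\alpha=-Ky_\alpha$ with $K$ positive definite.

\begin{corollary}\label{cor:damp}
Under the hypotheses of Theorem~\ref{thm:passive}, let $\min H<E'<E$. There is $h_0>0$ such that the following holds whenever $t_{\alpha+1}-t_\alpha\le h_0$ for all $\alpha$.
\begin{enumerate}
\item[(i)] Every solution starting in $\Omega_{E'}$ stays in $\Omega_E$ and converges to $\cN\cap\Omega_E$.
\item[(ii)] If $\cN\cap\Omega_E=\{x_*\}$, then $x_*$ is asymptotically stable.
\item[(iii)] If in addition $|Y|^2\ge c\,(H-H(x_*))^\nu$ on $\Omega_E$ for some $\nu>1$, then these solutions satisfy
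\[
H(x(t))-H(x_*)\le C(1+t)^{-1/(\nu-1)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:passive} with $R=k_2\max_{\Omega_E}|y|$. Fix $\varepsilon\le\varepsilon_0$ such that $C\varepsilon(1+k_2^2)\le k_1$ and $\varepsilon Y^\top PY\le E-E'$ on $\Omega_E$, and set $h_0=\varepsilon$. If $x_\alpha\in\Omega_E$, then
\begin{equation}\label{eq:lyap}
S_\varepsilon(x(t))\le S_\varepsilon(x_\alpha)-\varepsilon(t-t_\alpha)|Y(x_\alpha)|^2,\qquad t_\alpha\le t\le t_{\alpha+1}.
\end{equation}
By induction $H\le S_\varepsilon\le E$ along the solution. From~\eqref{eq:lyap} and~\eqref{eq:gron}, the function $Y(x(t))$ is square integrable. It is also Lipschitz, so it tends to zero. This proves (i).

At a minimizer of $H$ the inequality in~\eqref{eq:sys} forces $y=0$, and the unforced flow preserves the set of minimizers. That set is therefore contained in $\cN$. In case (ii), $x_*$ is thus the only minimizer of $H$ and of $S_\varepsilon$, and~\eqref{eq:lyap} gives stability.

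For (iii), put $s_\alpha=S_\varepsilon(x_\alpha)-H(x_*)$. Then $s_\alpha^\nu\le C|Y(x_\alpha)|^2$, so $s_{\alpha+1}\le s_\alpha-c(t_{\alpha+1}-t_\alpha)s_\alpha^\nu$. Convexity of $s^{1-\nu}$ gives $s_\alpha^{1-\nu}\ge c(\nu-1)t_\alpha$ as long as $s_\alpha>0$. The estimate follows from this and~\eqref{eq:lyap}.
\end{proof}

For analytic systems in case (ii), an exponent $\nu$ always exists. This follows from the \L{}ojasiewicz inequality~\cite[Theorem~6.4]{BM88}: if $f_1$ and $f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_1|\ge c|f_2|^\nu$ for some $c>0$ and $\nu>1$.

\subsection{Other controllers and other implementations}

Consider a closed loop
\begin{equation}\label{eq:loop}
\dot x=f(x)+b(x)e,\qquad z=z(x),
\end{equation}
in which $z$ is a transmitted signal and $e$ is the error made by the implementation. We assume that the loop has finite $L^2$ gain from $e$ to $z$, in the sense that
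\begin{equation}\label{eq:gain}
\rd J\cdot(f+be)\le-\gamma^{-1}|z|^2+\gamma|e|^2\quad\text{on }\Omega=\{J\le E\},\text{ for all }e,
\end{equation}
for a $C^1$ function $J$ and some $\gamma>0$. Of the error we require only that, as long as the solution remains in $\Omega$,
\begin{equation}\label{eq:fast}
\int_0^t|e|^2\le h^2\int_0^t\bigl(|z|^2+|\dot z|^2\bigr)+\delta .
\end{equation}

\begin{theorem}\label{thm:loop}
Let~\eqref{eq:loop} be of a quasianalytic class, let $\Omega$ be compact, and assume~\eqref{eq:gain}. For each $E'<E$ there are $h_0,\delta_0>0$ with the following property. If $J(x(0))\le E'$ and~\eqref{eq:fast} holds with $h\le h_0$ and $\delta\le\delta_0$, then the solution stays in $\Omega$ and converges to the largest subset of $\Omega\cap\{z=0\}$ that is forward invariant under $f$.

If, moreover, $x_*$ is an asymptotically stable equilibrium of $f$ that attracts $\Omega$, then $x(t)\to x_*$, and $\sup_t\operatorname{dist}(x(t),x_*)\to0$ as $(x(0),\delta)\to(x_*,0)$.
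\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:finite} and~\ref{lem:form} to $f$ and $z$ on $\Omega$, and put $W=Y^\top PY$. Along~\eqref{eq:loop},
\[
\dot W\le-3|Y|^2+C(|z|^2+|e|^2),\qquad|z|^2+|\dot z|^2\le C(|Y|^2+|e|^2).
\]
Fix $\varepsilon>0$ so small that $\varepsilon W\le(E-E')/2$ on $\Omega$ and that $S=J+\varepsilon W$ satisfies $\dot S\le-3\varepsilon|Y|^2+C|e|^2$. For small $h$, condition~\eqref{eq:fast} gives $\int_0^t|e|^2\le Ch^2\int_0^t|Y|^2+2\delta$. Decreasing $h$ further, we obtain
\begin{equation}\label{eq:int}
S(x(t))+\varepsilon\int_0^t\bigl(|Y|^2+|e|^2\bigr)\le S(x(0))+C\delta .
\end{equation}
If $C\delta_0<(E-E')/2$, the solution never reaches the level $J=E$. Then $Y$ and $e$ are square integrable and $x$ is uniformly continuous, so $Y\to0$. As in Theorem~\ref{thm:passive}, the zeros of $Y$ form the invariant set in the statement.

In the second part, \eqref{eq:gain} shows that $x_*$ minimizes $J$ on $\Omega$ and that $z(x_*)=0$. Thus $Y(x_*)=0$ and $x_*$ minimizes $S$. By~\eqref{eq:int}, $\|e\|_{L^2}\to0$ as $(x(0),\delta)\to(x_*,0)$.

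Given $\rho>0$, choose $\rho'>0$ and $T$ so that solutions of $\dot x=f(x)$ starting within $\rho'$ of $x_*$ stay within $\rho/2$, and all solutions starting in $\Omega$ are within $\rho'/2$ at time $T$. By Gronwall's lemma, solutions of~\eqref{eq:loop} do the same, with $\rho$ and $\rho'$ in place of their halves, on every window of length $T$ on which $\int|e|^2$ is small enough. This applies to all late windows, which proves convergence. It applies to all windows when $\|e\|_{L^2}$ is small, which proves stability.
\end{proof}

Condition~\eqref{eq:gain} holds for damping of a passive system, with $J=H$ and $z=y$. It also holds for an optimal or inverse optimal regulator $z=-\frac12(\rd J\cdot B)^\top$ of $\dot x=X+Bu$: the Hamilton--Jacobi inequality $XJ\le|z|^2$ gives $\dot J\le-|z|^2-2z^\top e$ under $u=z+e$. Condition~\eqref{eq:fast} covers the following implementations.
\begin{itemize}
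\item \emph{Sampling with jitter, delays and lost samples.} Here $e(t)=z(\tau(t))-z(t)$ with $\max(0,t-h)\le\tau(t)\le t$. The Cauchy--Schwarz inequality gives~\eqref{eq:fast} with $\delta=0$.
\item \emph{A filter} $h\dot w=z-w$, with $e=w-z$. Then $\frac{\rd}{\rd t}\,h|e|^2\le-|e|^2+h^2|\dot z|^2$, so $\delta=h|e(0)|^2$.
\item \emph{Digital proportional-derivative control through closed ports.} The ideal law is $u=-\nabla V_c(\xi)-Ky$, with $V_c\circ\xi$ single-valued, $J=H+V_c(\xi)$ and $z=y$. The implemented law is
\[
u_\alpha=-\nabla V_c(\xi_\alpha)-K(\xi_\alpha-\xi_{\alpha-1})/h,\qquad\xi_{-1}:=\xi_0 .
\]
Their difference is bounded by $C\int_{\max(0,t-2h)}^t(|y|+|\dot y|)$, plus $C|y(0)|$ on the first interval. So~\eqref{eq:fast} holds with $Ch$ in place of $h$ and $\delta=Ch|y(0)|^2$.
\end{itemize}

\begin{remark}
Analyticity without~\eqref{eq:gain} is not enough. The law $u=-q-\dot q^3$ stabilizes $\ddot q=u$, but the linearization of the sampled loop has determinant $1+h^2/2>1$.
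\end{remark}

\subsection{Necessity of quasianalyticity}

\begin{theorem}\label{thm:counter}
Every non-quasianalytic class contains a function $U$ such that the PH system
\begin{equation}\label{eq:osc}
\dot q=p,\qquad\dot p=-q+U(q)u,\qquad y=U(q)p
\end{equation}
has the following properties for every $K>0$. The origin is globally asymptotically stable under $u=-Ky$. It is not even locally asymptotically stable under $u_\alpha=-Ky(\alpha h)$, for any period $h\notin\frac\pi2\mathbb Z$.
\end{theorem}

\begin{proof}
The function $U$ is built so that there are arbitrarily small circles on which the output is almost a pure harmonic of any prescribed even order.

We need suitable mollifiers. If $d_0\ge d_1\ge\dots>0$ has a finite sum $d$, there is a smooth $\chi\ge0$ with integral one, support in $[0,d]$ and $|\chi^{(k)}|\le2^k/(d_0\cdots d_k)$~\cite[Theorem~1.3.5]{Hor}. Given $a>0$, take $d_k=\min\{d_0,2\mu_{k-1}/(ak\mu_k)\}$ for $k\ge1$. Since the series~\eqref{eq:DC} converges, $d\to0$ as $d_0\to0$. So there are mollifiers of arbitrarily small support with $|\chi^{(k)}|\le Ca^kk!\,\mu_k$.

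Let $(n_j)$ be a sequence of positive even integers in which each such integer occurs infinitely often. Let $T_n$ be the Chebyshev polynomial of degree $n$, and note that $T_n'(0)=0$ for even $n$. Put $a_1=1$. Given $a_j$, cut off and mollify $T_{n_j}'$ to obtain $w_j$, supported in $\{b_j\le|s|\le3\}$ for some $b_j\in(0,1)$, with
\[
|w_j-T_{n_j}'|\le1/j\ \text{ on }[-2,2],\qquad|w_j^{(k)}|\le C_ja_j^kk!\,\mu_k\ \text{ for all }k .
\]
Then put $a_{j+1}=a_jb_j/4$. Choose $0<\epsilon_j\le1/j$ so that $\epsilon_jC_j\le2^{-j}$ and $\epsilon_iC_i\le\epsilon_j/j$ for $i>j$. The terms of
\[
U(q)=\sum_j\epsilon_jw_j(q/a_j)
\]
have disjoint supports, and $|U^{(k)}|\le k!\,\mu_k$. So $U$ belongs to the class, $U(0)=0$, and the functions $U_j(s)=U(a_js)/\epsilon_j$ satisfy
\begin{equation}\label{eq:cheb}
|U_j-T_{n_j}'|\le2/j\quad\text{on }[-2,2].
\end{equation}
Since $U$ does not vanish identically near $0$, we have $\cN=\{0\}$. LaSalle's principle gives the first assertion.

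Fix $K$ and $h$. Modulo $2\pi$, the positive multiples of $2h$ are dense in a subgroup containing $\pm2h$, and $\sin2h\ne0$. Hence there is a positive even $n$ such that $\beta=nh$ has $\sin\beta<0$. Fix an integer $L>2/\sin^2\beta$.

Suppose that the origin is asymptotically stable, and take a small nonzero solution. Since $U(0)=0$, the force $-KU(q)U(q_\alpha)p_\alpha$ is $o(|x_\alpha|)$ near the origin. The radii $\rho_i=|x(iLh)|$ are therefore positive, tend to zero, and satisfy $\rho_{i+1}/\rho_i\to1$. For each large $j$ with $n_j=n$, let $i$ be the last index with $\rho_i\ge a_j$. Then $\rho_{i+1}<\rho_i$, and $\rho_i/a_j\to1$ as $j\to\infty$.

Shift the interval $[iLh,(i+1)Lh]$ to $[0,Lh]$ and divide the solution by $a_j$. The result solves the oscillator equation with the force $-K\epsilon_j^2U_j(q)U_j(q_\alpha)p_\alpha$. Along a subsequence it converges uniformly to a free motion $q=\cos(t+\varphi)$, $p=\dot q$. Put $F(t)=T_n(\cos(t+\varphi))=\cos n(t+\varphi)$ and $\psi_\alpha=n\varphi+\alpha\beta$. By~\eqref{eq:cheb}, the change in the rescaled energy, divided by $\epsilon_j^2$, converges to
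\begin{multline*}
-K\sum_{\alpha=0}^{L-1}\dot F(\alpha h)\bigl(F(\alpha h+h)-F(\alpha h)\bigr)\\
=\frac{Kn}2\sum_{\alpha=0}^{L-1}\bigl(-\sin\beta+\sin(2\psi_\alpha+\beta)-\sin2\psi_\alpha\bigr)
\ge\frac{Kn}2\Bigl(L|\sin\beta|-\frac2{|\sin\beta|}\Bigr).
\end{multline*}
The last number is positive, which contradicts $\rho_{i+1}<\rho_i$.
\end{proof}

Theorems~\ref{thm:loop} and~\ref{thm:counter} together show that, under Assumption~\ref{ass:proper}, fast sampling preserves stabilization by damping throughout a class $\cC$ if and only if~\eqref{eq:DC} holds.

\section{Damping of symplectic sampled-data models}\label{sec:model}

In this section the system is~\eqref{eq:dae}, with analytic data and closed ports, under Assumptions~\ref{ass:rank} and~\ref{ass:proper}.

\subsection{The models}

\begin{definition}
A method $\Psi_h$ for the unforced system is \emph{admissible} if it is analytic in $(x,h)$ near $\cM\times\{0\}$, satisfies $\Psi_h=\mathrm{Id}+hX+\cO(h^2)$, fixes the equilibria of $X$, and is exact symplectic, that is, preserves the integral of $p^\top\rd r$ over closed curves.
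\end{definition}

Let $\kappa_w$ be the map of $\cM\cong T^*\MG$ that adds the impulse $w^\top\rd\xi$ to the momentum. The sampled-data model and its output are
\begin{equation}\label{eq:model}
x_{\alpha+1}=\kappa_{hu_\alpha/2}\circ\Psi_h\circ\kappa_{hu_\alpha/2}(x_\alpha),\qquad v_\alpha=\frac{\xi(x_{\alpha+1})-\xi(x_\alpha)}h .
\end{equation}
Thus $hu_\alpha^\top v_\alpha$ is the work done by the input during the step.

The standard example is RATTLE~\cite[\S VII.1]{HLW}. It is generated by the restriction to $\MG\times\MG$ of
\begin{equation}\label{eq:Ld}
\frac1{2h}(r'-r)^\top M(r'-r)-\frac h2\bigl(V(r)+V(r')\bigr),
\end{equation}
so it is exact symplectic and fixes equilibria. It is analytic through $h=0$ by the implicit function theorem, applied to the position constraint divided by $h^2$. With this choice, \eqref{eq:model} is the member of the family in~\cite{CMGH} whose unconstrained step is the St\"ormer--Verlet method with force $-\nabla V+Uu_\alpha$. The output $v_\alpha$, however, is not the sampled output used there.

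Fix $E>\min H$. Let $\cE$ be the set of equilibria in $\Omega_E$, and let $d(x)$ be the distance from $x$ to $\cE$. The following is the usual observability hypothesis, stated for the model.

\begin{assumption}\label{ass:obs}
The set $\cE$ is finite. For all small $h>0$, if $x\in\Omega_E$ and $\xi(\Psi_h^\alpha(x))$ is constant for $0\le\alpha h\le1$, then $x\in\cE$.
\end{assumption}

The role of $X$ is now played by the operator
\[
(Df)(x,h)=\frac{f(\Psi_h(x),h)-f(x,h)}h ,
\]
and the role of $y$ by $\eta=D\xi$. The function $\eta$ is single-valued, analytic in $(x,h)$, and equal to $y$ at $h=0$.

\subsection{A modified Hamiltonian adapted to the equilibria}

The usual truncations of the modified Hamiltonian~\cite[Ch.~IX]{HLW} have errors of high order in $h$. We need errors of high order in $d$ as well.

\begin{lemma}\label{lem:mod}
Let $\Psi_h$ be admissible and $\cE$ finite. For each $\ell\ge2$ there are a smooth function $\tilde H=H+\cO(h)$, with Hamiltonian vector field $\tilde X$, and an integer $\ell'$ such that, on $\Omega_{E+1}$ and for small $h>0$,
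\begin{align}
|\tilde H\circ\Psi_h-\tilde H|&\le C(hd)^\ell,\label{eq:defect}\\
|\tilde X\xi-\eta|&\le Ch\sum_{j=0}^{\ell'}|D^j\eta|+C(hd)^\ell .\label{eq:output}
\end{align}
\end{lemma}

\begin{proof}
Start from $H^{(1)}=H$. Suppose that the time-$h$ flow of $H^{(i)}$ fixes $\cE$ and that $\Psi_h$ exceeds it by $h^{i+1}F_i+\cO(h^{i+2})$. The vector field $F_i$ vanishes on $\cE$. Both maps are exact symplectic, so the Lie derivative of $p^\top\rd r$ along $F_i$ is exact. Hence $F_i$ has a global Hamiltonian $H_i$, and we put $H^{(i+1)}=H^{(i)}+h^iH_i$. In the end, the time-$h$ flow of $H^{(\ell)}$ is $\Psi_h+\cO(h^{\ell+1})$, and its vector field vanishes on $\cE$.

Take canonical coordinates centered at $z\in\cE$. The $\ell$-jets of symplectic maps fixing $z$ form a Lie group. Its Lie algebra consists of the jets of the vector fields whose Hamiltonians are polynomials with terms of degrees $2$ to $\ell+1$. The jet of $\Psi_h$ is a smooth curve through the identity of this group. Taking logarithms, it is the jet of the time-$h$ flow of such a polynomial, depending smoothly on $h$. By the previous paragraph, this polynomial exceeds the corresponding Taylor terms of $H^{(\ell)}$ by $h^\ell Q_z$, with $Q_z$ smooth in $(x,h)$. Set
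\[
\tilde H=H^{(\ell)}+h^\ell\sum_{z\in\cE}\chi_zQ_z ,
\]
where the $\chi_z$ are cutoff functions with disjoint supports and $\chi_z=1$ near $z$. The time-$h$ flow of $\tilde H$ is still $\Psi_h+\cO(h^{\ell+1})$. For all small $h$, it also has the same $\ell$-jet as $\Psi_h$ at each point of $\cE$.

Call a smooth function of $(x,h)$ \emph{negligible} if it is divisible by $h^\ell$ and its $\ell$-jet in $x$ vanishes on $\cE$ for all small $h$. Taylor's formula, applied to the quotient, bounds such a function by $C(hd)^\ell$. Since $\tilde H$ is conserved by its own flow, $\tilde H\circ\Psi_h-\tilde H$ is negligible. This proves~\eqref{eq:defect}.

As operators on Taylor expansions in $h$, we have $1+hD=\exp(h\tilde X)$ modulo $h^{\ell+1}$. Taking logarithms and applying the result to $\xi$ shows that
\[
\rho=\tilde X\xi-\sum_{j<\ell}\frac{(-h)^j}{j+1}D^j\eta
\]
is divisible by $h^\ell$.

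Now consider the space of $\ell$-jets of functions at the points of $\cE$, and let $n_0$ be its dimension. On this space $D$ is a matrix analytic in $h$, and $1+hD=\exp(h\tilde X)$ holds exactly. For small $h$ the logarithmic series converges there, so the jet of $\rho$ is that of $\sum_{j\ge\ell}(-h)^jD^j\eta/(j+1)$. By the Cayley--Hamilton theorem, $D^j=\sum_{i<n_0}c_{ji}(h)D^i$ on jets, with $c_{ji}$ analytic and bounded by $C^{j+1}$ on a fixed complex disc. The jet of $\rho$ is therefore that of $h^\ell\sum_{i<n_0}b_i(h)D^i\eta$ for some analytic $b_i$. The difference between $\rho$ and this function is negligible, which proves~\eqref{eq:output}.
\end{proof}

\subsection{Dissipation and convergence}

\begin{theorem}\label{thm:model}
Let $\Psi_h$ be admissible and let Assumption~\ref{ass:obs} hold.
\begin{enumerate}
\item[(i)] There are smooth functions $S_h=H+\cO(h)$ on $\Omega_{E+1}$ such that, for each $R$ and all small $h$, the model~\eqref{eq:model} satisfies
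\[
S_h(x_{\alpha+1})-S_h(x_\alpha)\le h\Bigl(u_\alpha^\top v_\alpha+Ch\bigl(|u_\alpha|^2+|v_\alpha|^2\bigr)\Bigr)
\]
whenever $x_\alpha\in\Omega_E$ and $|u_\alpha|\le R$.
\item[(ii)] Let $K$ be positive definite, let $\min H<E'<E$, and close the loop by $u_{\alpha+1}=-Kv_\alpha$. For all small $h$, every solution with $x_0\in\Omega_{E'}$ and $|u_0|\le1$ converges to a point of $\cE$, and $u_\alpha\to0$. If $\cE=\{x_*\}$, then $(x_*,0)$ is asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A lower bound for the output.} The germs of analytic functions along a compact semianalytic set form a Noetherian ring~\cite{Frisch}. The operator $D$ acts on the germs along $\Omega_{E+1}\times\{0\}$. So there is $N$ such that the components of every $D^k\eta$ lie in the ideal generated by those of
\[
Y=(\eta,D\eta,\dots,D^{N-1}\eta).
\]
Consequently, for each $k$,
\begin{equation}\label{eq:finited}
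|D^k\eta|\le a_k|Y|\quad\text{on }\Omega_{E+1},\text{ for small }h .
\end{equation}
Only finitely many $k$ will be used.

For small $h$, an unforced orbit starting in $\Omega_E$ stays in $\Omega_{E+1}$ while $\alpha h\le1$, since $H$ changes by $\cO(h^2)$ per step. We have $Y\circ\Psi_h=Y+hDY$. By~\eqref{eq:finited}, if $Y$ vanishes at the initial point, then it vanishes along this orbit. Assumption~\ref{ass:obs} thus shows that, for some $h_1>0$, the zeros of $Y$ in $\Omega_E\times[0,h_1]$ are zeros of $hd$. The \L{}ojasiewicz inequality gives $|Y|\ge c(hd)^\nu$ there. Apply Lemma~\ref{lem:mod} with $\ell\ge2\nu+3$, so that
\begin{equation}\label{eq:absorb}
(hd)^\ell\le Ch^3|Y|^2\quad\text{on }\Omega_E .
\end{equation}

\emph{The energy balance.} Let $x\in\Omega_E$ and $|u|\le R$. Put $x'=\kappa_{hu/2}(x)$, $x''=\Psi_h(x')$ and $x^+=\kappa_{hu/2}(x'')$. Below, $\eta$ and $Y$ are evaluated at $x$. Hamilton's equations give
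\[
\tilde H\circ\kappa_w-\tilde H=w^\top\tilde X\xi+\cO(|w|^2).
\]
By~\eqref{eq:output}, \eqref{eq:finited} and~\eqref{eq:absorb}, the value of $\tilde X\xi$ at $x$ is $\eta+\cO(h|Y|)$. The same is true at $\Psi_h(x)$, because $\eta\circ\Psi_h=\eta+hD\eta$, $|Y\circ\Psi_h|\le C|Y|$ and $d\circ\Psi_h\le Cd$. Also $x''=\Psi_h(x)+\cO(h|u|)$. The two impulses therefore change $\tilde H$ by
\[
hu^\top\eta+\cO\bigl(h^2|u|(|Y|+|u|)\bigr).
\]
Since $d(x')\le d(x)+Ch|u|$, the middle step changes it by $\cO(h^3|Y|^2+h^2|u|^2)$, by~\eqref{eq:defect} and~\eqref{eq:absorb}. For small $h$ it follows that
\[
\tilde H(x^+)-\tilde H(x)\le hu^\top\eta+2h^2|Y|^2+Ch^2|u|^2 .
\]
On the other hand, $Y(x^+)=Y+hDY+\cO(h|u|)$, so~\eqref{eq:formd} applies with $\tau=h$. The function $S_h=\tilde H+hY^\top PY$ then satisfies
\begin{equation}\label{eq:maind}
S_h(x^+)-S_h(x)\le hu^\top\eta+Ch^2(|u|^2+|\eta|^2)-h^2|Y|^2 .
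\end{equation}
Impulses do not change $\xi$, so $v=\eta(x')=\eta+\cO(h|u|)$. This proves (i).

\emph{The closed loop.} Take $R=1+\|K\|(1+\max_{\Omega_E}|y|)$. For small $h$, the bound $|u_\alpha|\le R$ propagates as long as $x_\alpha\in\Omega_E$. Put $e_\alpha=u_\alpha+K\eta(x_\alpha)$. Then
\[
|e_{\alpha+1}|=|K(\eta(x_{\alpha+1})-v_\alpha)|\le Ch\bigl(|Y(x_\alpha)|+|e_\alpha|\bigr).
\]
Let $k_1$ be the least eigenvalue of $K$. Young's inequality gives
\[
u_\alpha^\top\eta(x_\alpha)\le-\tfrac12k_1|\eta(x_\alpha)|^2+|e_\alpha|^2/(2k_1).
\]
So for small $h$ the right side of~\eqref{eq:maind} is at most $h|e_\alpha|^2/k_1-h^2|Y(x_\alpha)|^2$. Hence $\Lambda_\alpha=S_h(x_\alpha)+2h|e_\alpha|^2/k_1$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda_{\alpha+1}-\Lambda_\alpha\le-\tfrac12h^2\bigl(|Y(x_\alpha)|^2+|e_\alpha|^2\bigr).
\end{equation}
We have $\Lambda_0\le E'+\cO(h)$ and $H(x_{\alpha+1})\le\Lambda_{\alpha+1}+\cO(h)$, so by induction the solution stays in $\Omega_E$. By~\eqref{eq:Lambda}, $Y(x_\alpha)$ and $e_\alpha$ tend to zero. Therefore $d(x_\alpha)$, $u_\alpha$ and $x_{\alpha+1}-x_\alpha$ tend to zero. As $\cE$ is finite, the solution converges.

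Finally let $\cE=\{x_*\}$. The quantity $\Lambda$ is a continuous function of $(x,u)$. It decreases strictly away from $(x_*,0)$, and all nearby solutions converge to that point. So it has a strict local minimum there and is a Lyapunov function.
\end{proof}

\subsection{Observability of the model}

Assumption~\ref{ass:obs} can be checked on the plant when every motion shows in the output to at most second order.

\begin{proposition}\label{prop:two}
Suppose that $\cE$ is finite and that $\sum_{j<N}|X^jy|\ge c\,d^2$ on $\Omega_E$ for some $N$. Then RATTLE satisfies Assumption~\ref{ass:obs}.
\end{proposition}

\begin{proof}
Increase $N$ so that $N\ge\dim\cM$, and call the sum $\Sigma$. Write $D^j\eta=X^jy+hR_j$. The functions $R_j$ are analytic and vanish on $\cE$.

At $z\in\cE$, the linearized system has the form $\ddot q=-Aq$, $y=\sigma\dot q$. Let $\cN_0=\bigcap_{i\ge0}\ker\sigma A^i$. The common kernel of the differentials at $z$ of the functions $X^jy$, $j<N$, is the unobservable subspace
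\[
\cN_z=\{(q,\dot q):\dot q\in\cN_0,\ Aq\in\cN_0\}.
\]
The quadratic part of~\eqref{eq:Ld} shows that the linearization of RATTLE is the St\"ormer--Verlet method for $\ddot q=-Aq$. Its substeps add multiples of $Aq$ to $\dot q$, and multiples of $\dot q$ to $q$. They preserve $\cN_z$ and leave $\sigma q$ unchanged there. So the differentials of $D^j\eta$ and of $R_j$ also vanish on $\cN_z$.

It follows that $|R_j|\le C(\Sigma+d^2)\le C\Sigma$ near $z$. Away from $\cE$ the same bound holds by compactness. For small $h$ we thus have $\sum_{j<N}|D^j\eta|\ge\Sigma/2>0$ on $\Omega_E\setminus\cE$. Hence one of the first $N$ increments of $\xi$ is nonzero.
\end{proof}

\begin{remark}\label{rem:fail}
Observability of the plant alone does not suffice. Take three unit masses in the plane, with positions $\xi,a,b\in\mathbb C$, an input force on the first, and
\[
V=\tfrac12|\xi+b-a^2|^2+\tfrac12|a|^2+2\log(1+|b|^2).
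\]
If $\xi$ is constant along an unforced motion, then $b=a^2-\xi$, $\ddot a=-a$ and $\ddot b=-4b/(1+|b|^2)$. The first two relations give $\ddot b=-4(b-b_0)$ for a constant $b_0$. So $b|b|^2/(1+|b|^2)=b_0$, which forces $b$ to be constant, and then $b=a=\xi=0$. Thus $\cN=\{0\}$, and the sampled plant converges to the origin by \S\,\ref{sec:plant}.

For $0<h<2$, however, the St\"ormer--Verlet model has the solution
\[
\xi_\alpha=0,\quad a_\alpha=\rho e^{\mathrm{i}\alpha\varphi},\quad b_\alpha=a_\alpha^2,\qquad\cos\varphi=1-\frac{h^2}2,\quad\rho^4=\frac{h^2}{4-h^2},
\]
on which the damper never acts.
\end{remark}

\subsection*{Example: A pendulum on a sprung support (continued)}

Take $Y=(y,\dots,X^{N-1}y)$ from Theorem~\ref{thm:passive}, with $N\ge4$. We show that $|Y|\ge c\,d^2$ on $\Omega_E$.

By the first equation in~\eqref{eq:ex}, $X^3\cos\theta$ and $X^4\cos\theta$ are linear combinations of the components of $Y$. Near either equilibrium, let $\vartheta$ be the deviation of the angle, so that $\ddot\vartheta=-a\vartheta+\cO(d^2)$ with $a=\pm\bar g/l$. Up to sign and to terms $\cO(d^3)$, these two derivatives are
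\[
4a\vartheta\dot\vartheta\qquad\text{and}\qquad4a(\dot\vartheta^2-a\vartheta^2).
\]
The two quadratic forms vanish together only at zero, so $\vartheta^2+\dot\vartheta^2\le C(|Y|+d^3)$. The same equation gives $|s|+|\dot s|\le C(|Y|+d^2)$. This proves the bound near the equilibria. Elsewhere it follows by compactness, since $Y$ has no other zeros.

Let $E$ be below the energy of the upright position. Corollary~\ref{cor:damp} applies with $\nu=2$. Under sufficiently fast sampling, the excess energy of the plant is therefore $\cO(1/t)$, uniformly in the sampling sequence. By Proposition~\ref{prop:two} and Theorem~\ref{thm:model}, the damped RATTLE model converges to the hanging position as well.

A high order of accuracy is no substitute for symplecticity here. Apply the Taylor method of order $k\equiv1\pmod 4$ to~\eqref{eq:ex}, and put $\tau=h\sqrt{\bar g/l}$. The linearized swing is amplified at each step by the factor
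\[
\Bigl|\sum_{j\le k}\frac{(\mathrm{i}\tau)^j}{j!}\Bigr|=1+\frac{\tau^{k+1}}{(k+1)!}+\cO(\tau^{k+2}).
\]
That model is unstable for every gain and all small $h$.

\section{Conclusions}

For quasianalytic PH systems with compact energy sublevel sets, the derivatives of the output supply a correction to the energy that absorbs the whole sampling error. On each sublevel set, sufficiently fast sampled damping then stabilizes asymptotically, whether or not the convergence is exponential. No non-quasianalytic Denjoy--Carleman class has this property.

Admissible symplectic models of analytic systems with closed ports behave in the same way when they have finitely many equilibria, are observable and are damped through position increments. Their energy error can be made to vanish at the equilibria to higher order than the dissipation. The results do not cover models with ports that are not closed, or energy-shaping laws that violate the gain condition~\eqref{eq:gain}. The admissible sampling period depends on the constants in Lemma~\ref{lem:finite}, for which no general bound is given.

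\end{document}
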